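# Sharp Almost Sure Bounds for Dynamic Forecasts of β-mixing Time Series in the Functional Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when, and how fast, a Lipschitz regression function $\psi$ can be estimated almost surely at the newest observation of a stationary β-mixing process with a Gaussian marginal law. In every separable Banach space, this is possible for all processes with $\beta(m)\le b(m)$ if and only if $\log(1/b(m))/(\log m)^2\to\infty$. In an infinite-dimensional Hilbert space we find the minimax rate for every covariance operator and every such $b$. For the error uniform in $\psi$ we also find the exact constant. It is attained by a kernel estimator which does not use the covariance.

## 1 Introduction

Our subject is the almost sure behavior of the forecast error
$$\Delta_n(T,\psi)=\big|T_n(X_1,Y_1,\dots,X_n,Y_n,X_{n+1})-\psi(X_{n+1})\big|,\qquad Y_k=\psi(X_k)+\varepsilon_k. \tag{1.1}$$
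Here $T$ is a forecasting rule, $\psi$ is 1-Lipschitz, and $(X_k,\varepsilon_k)$ is stationary with $\beta(m)\le b(m)$. Each $X_k$ has the Gaussian law $\mu$, but the process need not be Gaussian.

We show that some rule makes (1.1) vanish almost surely for all such processes and all $\psi$ exactly when $b(m)$ decays faster than $\exp(-K\log^2m)$ for every $K$ (Theorem 5.1). So no polynomial mixing rate suffices, even without noise. In a Hilbert space, let $\mu$ have covariance $\Sigma$ with largest eigenvalue $\lambda_1$, and let $m_n$ be the first lag with $b(m)\le 1/(n\log^2n)$. Then the minimax almost sure bound for $\sup_\psi\Delta_n$ is $(1+o(1))\rho_n$, where
$$\rho_n^2=\sup_{s>0}\,2s\Big\{\log\det(I+\Sigma/s)+\log m_n-\frac{s\log n}{\lambda_1}\Big\}$$
(Theorem 5.2). For a fixed $\psi$, a similar formula gives the minimax bound up to absolute constants (Theorem 5.3). For geometrically mixing Brownian curves in $L^2[0,1]$ both bounds have order $(\log n)^{-1/6}$, and $\rho_n\sim\sqrt{3/2}\,(\pi^2\log n)^{-1/6}$.

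Dynamic forecasting goes back to a question of Cover. Bailey and Ryabko showed that no rule is strongly consistent for all stationary ergodic processes, see Györfi, Morvai and Yakowitz (1998). Positive results usually confine the covariates. Bosq (1998) uses uniform convergence on growing subsets of $\mathbb R^d$, and Kulkarni, Posner and Sandilya (2002) treat sequences in totally bounded sets. Functional regression at a fixed point is studied by Ferraty and Vieu (2006), Ferraty, Mas and Vieu (2007) and Mas (2012). Liu (2026) finds the minimax root mean squared error for independent data and polynomially decaying eigenvalues. For Brownian curves and scalar responses it has order $(\log n)^{-3/2}$, far below the almost sure rate. Liu also distinguishes a fixed $\psi$ from one chosen after the sample is seen.

Our starting point is Krebs (2017), who evaluates the kernel estimator at an observation $X_t$ by means of an inequality for sums $\sum_kf(X_k,X_t)$. His consistency theorem keeps $t$ fixed and assumes geometric mixing. It also requires a square integrable reciprocal small ball probability, which excludes Gaussian laws. For $t=n+1$ the problem changes its nature, since the error is governed by the rare observations which land far from all their predecessors.

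For independent normal points in $\mathbb R^d$, such isolated observations were studied by Penrose (1998). In infinite dimensions the closest results we know are those of Goodman and Kuelbs (1991) and Talagrand (1993), on the distance of a Gaussian sample from a multiple of the Cameron–Martin ball. The balance between $h\sqrt{\log n}$ and the small ball exponent in (5.1) is familiar from that work. Here we need the distance to the earlier sample points, with its exact constant and under dependence.

Section 2 fixes the model. Section 3 proves the exponential inequalities, and Section 4 constructs the processes for the lower bounds. Section 5 contains the three main theorems and examples. The results we quote are collected in the appendix.

## 2 Definitions and Notation

For a stationary process $(Z_k)_{k\in\mathbb Z}$, the coefficient $\beta(m)$ is the total variation distance $\sup_A|P(A)-Q(A)|$ between the joint law of $(Z_k)_{k\le0}$ and $(Z_k)_{k\ge m}$ and the product of their laws. We fix a nonincreasing sequence $1=b(0)\ge b(1)\ge\dots\ge0$ which tends to zero.

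Let $\mu\neq\delta_0$ be a centered Gaussian measure on a separable Banach space $\mathcal X$. Put $F_x(h)=\mu\{y:\|y-x\|\le h\}$, and let $\mathrm{Lip}$ be the set of real 1-Lipschitz functions on $\mathcal X$.

**Definition 2.1** (Model). The class $\mathcal P(\mu,b)$ consists of the stationary processes $Z_k=(X_k,\varepsilon_k)$ in $\mathcal X\times\mathbb R$ such that $X_0\sim\mu$, $\beta(m)\le b(m)$ for $m\geq1$, and, for some $\kappa<\infty$,
$$\mathbb E[\varepsilon_0\mid X_0]=0,\qquad \mathbb E[e^{|\varepsilon_0|/\kappa}\mid X_0]\le2 .$$
The subclass with $\varepsilon_k\equiv0$ is $\mathcal P_0(\mu,b)$. A *rule* is a sequence $T=(T_n)$ of measurable functions as in (1.1).

For real $x\ge3$ let $m(x)=\min\{m\ge1:b(m)\le1/(x\log^2x)\}$. We write
$$L=\log n,\quad m_n=m(n),\quad M=\log m_n,\quad k_n=\lceil m_nL^3\rceil,\quad p_n=\frac{8k_n}{n}\le\frac{16e^ML^3}{n}. \tag{2.1}$$
The decisive condition on $b$ is
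$$\lim_{m\to\infty}\frac{\log(1/b(m))}{(\log m)^2}=\infty . \tag{2.2}$$
It gives $m_n\le\lceil\exp\sqrt{2L/K}\,\rceil$ eventually for every $K$, and hence $M=o(\sqrt L)$.

**Definition 2.2** (Kernel rule). Let $\hat h_n$ be the smallest $h\in\{1/n,2/n,\dots,n\}$ such that $\|X_k-X_{n+1}\|\le h$ for at least $k_n$ indices $1\le k\le n$. The forecast $\hat T_n$ is the mean of the $Y_k$, $1\le k\le n$, with $\|X_k-X_{n+1}\|\le\hat h_n$. It is zero if there is no such $h$.

In the *Hilbert case*, $\mathcal X$ is an infinite-dimensional Hilbert space and $\Sigma$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We write $x_j$ for the coordinates in the eigenbasis and $\Pi_d$ for the projection on the first $d$ of them. Put
$$\Lambda(s)=\sum_j\log(1+\lambda_j/s),\qquad D(s)=\sum_{j:\lambda_j\ge s}\log(\lambda_j/s),$$
$$\rho_n^2=\sup_{s>0}2s\{\Lambda(s)+M-sL/\lambda_1\},\qquad r_n^2=\sup_{s>0}2s\{(D(s)\wedge L)+M-sL/\lambda_1\}. \tag{2.3}$$
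Clearly $r_n\le\rho_n$. Both scale linearly with the covariates, so we take $\lambda_1=1$ in all auxiliary statements and proofs. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

## 3 Exponential inequalities for β-mixing processes and small balls

The first inequality controls all evaluation points $Z_t$ at once. Its proof combines Berbee's coupling with the splitting into residue classes of Hoeffding (1963).

**Theorem 3.1.** *Let $Z$ be a stationary process in a Polish space. For $1\le t\le n$ let $\mathcal F_t$ be a set of at most $N$ measurable functions $f$ with $\mathbb E\,e^{f(Z_0,z)}\le1$ for all $z$. Then for all integers $m\ge1$ and all $u>0$,*
$$\mathbb P\Big(\sum_{k=1}^{t-m}f(Z_k,Z_t)>mu\ \text{ for some }t\le n,\ f\in\mathcal F_t\Big)\le nNe^{-u}+2n\beta(m).$$

*Proof.* Let $(U_k)$ be i.i.d. uniform and independent of $Z$, and put $\mathcal G_k=\sigma(Z_j,U_j:j\le k)$. By Proposition A.1 there is a $\mathcal G_k$-measurable copy $Z_k^*$ of $Z_k$, independent of $\mathcal G_{k-m}$, with $\mathbb P(Z_k^*\ne Z_k)\le\beta(m)$. Replacing the first arguments $Z_1,\dots,Z_n$ by these copies costs $n\beta(m)$.

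The $Z_k^*$ in one residue class modulo $m$ are independent. Hölder's inequality over the $m$ classes gives
$$\mathbb E\exp\Big(m^{-1}\sum_{k=1}^{t-m}f(Z_k^*,z)\Big)\le1 .$$
So for fixed $t$ and $z$, one of the sums exceeds $mu$ with probability at most $Ne^{-u}$. The joint law of $(Z_k^*)_{k\le t-m}$ and $Z_t$ is within $\beta(m)$ of the product law. Hence the bound $Ne^{-u}+\beta(m)$ holds for $z=Z_t$. Now sum over $t$. ∎

**Corollary 3.2.** *Let $Z$ be as above with $\beta\le b$, and assume (2.2). For each $n$ consider at most $n^2$ pairs of measurable functions $w(\cdot,\cdot)\in\{0,1\}$ and $\eta(\cdot)\in\mathbb R$. Put $W(z)=\mathbb E\,w(Z_0,z)$. Assume that for a common $\kappa$ and all $z$,*
$$\mathbb E[w(Z_0,z)\eta(Z_0)]=0,\quad \mathbb E[w(Z_0,z)e^{|\eta(Z_0)|/\kappa}]\le2W(z),\quad \mathbb E\,e^{|\eta(Z_0)|/\kappa}\le2 .$$
*Then almost surely, for all large $n$ and all pairs, the weights $w_k=w(Z_k,Z_{n+1})$ satisfy*
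$$\sum_{k=1}^nw_k\ge\frac n4W(Z_{n+1})-4m_nL,\qquad\Big|\sum_{k=1}^nw_k\eta(Z_k)\Big|\le\frac1L\sum_{k=1}^nw_k+Cm_nL^2 .$$

*Proof.* The function $f=W/2-w$ satisfies the hypothesis of Theorem 3.1, because $\mathbb E\,e^{-w}=1-(1-e^{-1})W\le e^{-W/2}$. So does $f=aw\,(\pm\eta-1/L)$ with $a=1/(2\kappa^2L)$. Indeed, once $a\kappa\le1$, expanding the exponential gives
$$\mathbb E[we^{\pm a\eta}]\le W(1+2a^2\kappa^2)\le We^{a/L}.$$
Apply the theorem to the times $t=n+1$ with $2^j\le n<2^{j+1}$, taking $m=m(2^j)\le m_n$ and $u=4j\log2\le4L$. The exceptional probability is at most $24\cdot2^{-j}+4/(j\log2)^2$, which is summable. Since $n+1-m\ge n/2$ eventually, both claims follow for the sums over $k\le n+1-m$.

Fewer than $m_n$ terms remain. By a union bound, $|\eta(Z_k)|\le5\kappa L$ for all pairs and all $1\le k\le n$, except with probability $2n^{-2}$. These terms are therefore absorbed in $Cm_nL^2$. ∎

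Thus $W(Z_{n+1})\ge p_n$ forces $\sum w_k\ge k_n$, and $\sum w_k\ge k_n$ makes the weighted mean of the $\eta(Z_k)$ at most $C/L$ in modulus. Take $\eta=\varepsilon$ and the $n^2$ balls of Definition 2.2. Under (2.2), every process in $\mathcal P(\mu,b)$ then satisfies almost surely, for all large $n$ and all $0<h\le n$,
$$F_{X_{n+1}}(h)\ge p_n\quad\Longrightarrow\quad\hat h_n\le h+1/n\ \text{ and }\ \sup_{\psi\in\mathrm{Lip}}\Delta_n(\hat T,\psi)\le h+C/L. \tag{3.1}$$

It remains to bound the probability that a ball with a random center has small mass. Let $\varphi(h)=-\log F_0(h)$, and let $\sigma$ be the largest norm of an element of the Cameron–Martin unit ball.

**Proposition 3.3.** *For every $h>0$ we have $\int F_x(h)^{-1}\mu(dx)\le e^{2\varphi(h/\sqrt2)}$. Under (2.2), for all large $n$ and all $h>0$,*
$$\mu\{x:F_x(2h)\le p_n\}\le p_n\exp\big(2\varphi(h/\sqrt2)-h\sqrt L/\sigma\big).$$

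*Proof.* Write $X_0=\sum_j\xi_ju_j$ with i.i.d. standard normal $\xi_j$. Let $g(\xi)$ be the indicator of $\|X_0\|\le h/\sqrt2$. With $P$ as in Proposition A.2, we have $Pg=F_{X_0}(h)$. The functions $g_N=\mathbb E[g\mid\xi_1,\dots,\xi_N]$ are even, and $Pg_N=\mathbb E[Pg\mid\xi_1,\dots,\xi_N]\to Pg$ almost surely. Proposition A.2 gives $\mathbb E(Pg_N)^{-1}\le(\mathbb E\sqrt{g_N})^{-2}\le(\mathbb Eg)^{-2}$. Fatou's lemma proves the first claim.

Next write $p_n=\Phi(-t)$, so that $t\ge\sqrt L$ eventually. If $F_x(2h)\le p_n$, Proposition A.3(ii) gives $F_x(h)\le\Phi(-t-h/\sigma)\le p_ne^{-th/\sigma}$. Markov's inequality finishes the proof. ∎

By contrast, $\int F_x(h)^{-2}\mu(dx)=\infty$, as one sees by projecting on one linear functional.

The rest of this section concerns the Hilbert case under (2.2). For $0<q<1$ put $\mathbb G_q=\{q,q^2,\dots\}$.

**Proposition 3.4.** *Let $(G,R_n)$ be $(\Lambda,\rho_n)$ or $(D\wedge L,r_n)$.*

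*(a) $G(s)+M\le\tau sL+R_n^2/(2\tau s)$ for all $s>0$ and $0<\tau\le1$.*

*(b) $R_n\to0$ and $R_n\sqrt L/\log L\to\infty$. The supremum in (2.3) is attained at some $s_n=O(L^{-1/2})$.*

*(c) $R_t\le(1+o(1))R_n$ uniformly for $n/L\le t\le n$.*

*(d) $\sum_{s\in\mathbb G_q}\exp\{-c(sL+R_n^2/s)\}=O(L^{-7})$ for all $c>0$ and $0<q<1$.*

*Proof.* For (a), evaluate (2.3) at $\tau s$ and use $G(s)\le G(\tau s)$. Since $G$ and $M$ do not decrease with $n$, (a) with $\tau=\log t/\log n$ gives $R_t^2\le R_n^2/\tau$. This is (c).

The function $s\Lambda(s)$ is bounded by $\operatorname{tr}\Sigma$ and vanishes as $s\to0$. Hence
$$R_n^2\le\sup_s\{2s\Lambda(s)-s^2L\}+M^2/L\to0 .$$
Fix $K$ and take $s=K\log L/L$. There are infinitely many positive eigenvalues, so $G(s)\ge2K\log L$ eventually, and then $R_n^2\ge2K^2\log^2L/L$. The supremum is thus positive and attained. At a maximizer, $s^2L\le\operatorname{tr}\Sigma+sM$. This proves (b).

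For (d), put $s=vR_n/\sqrt L$. Once $R_n\sqrt L\geq1$, the summand is at most $e^{-cR_n\sqrt L}e^{-c(v+1/v)/2}$. The second factor has a bounded sum over any geometric progression of ratio $q$, and (b) applies to the first. ∎

For $0\le d\le\infty$ put $F^d_x(h)=\mu\{y:\|\Pi_d(y-x)\|\le h\}$ and
$$\Lambda_d(s)=\sum_{j\le d}\log(1+\lambda_j/s),\qquad Q_s^d(x)=\sum_{j\le d}\frac{x_j^2}{\lambda_j+s}.$$
Integration in each coordinate gives
$$\int_0^\infty F_x^d(\sqrt u)\,e^{-u/2s}\frac{du}{2s}=\int e^{-\|\Pi_d(y-x)\|^2/2s}\mu(dy)=e^{-(\Lambda_d(s)+Q_s^d(x))/2}. \tag{3.2}$$

**Proposition 3.5.** *Fix $0<q<1$. Let $\nu_{s,d}$ be the centered Gaussian product measure whose $j$th variance is $\lambda_j(1+\lambda_j/s)/(1-q\lambda_j)$ for $j\le d$ and $\lambda_j$ for $j>d$. For all large $n$, all $d$, all $0<h\le1$ and all Borel sets $A$,*
$$\mu\{x\in A:F_x^d(h)\le p_n\}\le\frac{CL^3}{n}\sum_{s\in\mathbb G_q}\exp\Big\{\Lambda_d(s)+M-q^2\Big(sL+\frac{h^2}{2s}\Big)\Big\}\,\nu_{s,d}(A),$$
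*where $C$ depends only on $q$ and $\Sigma$.*

*Proof.* Suppose that $F_x^d(h)\le p_n$. By Proposition A.3(i), $\log F_x^d(\cdot)$ is concave. It is also finite and nondecreasing, so $u\mapsto\log F^d_x(\sqrt u)$ is concave on $(0,\infty)$. Hence there is $a\ge0$ with $F_x^d(\sqrt u)\le p_ne^{a(u-h^2)}$ for all $u>0$.

Let $s$ be the largest element of $\mathbb G_q$ with $2as\le q$. Then (3.2) is at most $p_ne^{-ah^2}/(1-q)$. Either $s=q$ or $a>q^2/(2s)$, and in both cases $ah^2\ge q^2h^2/(2s)-1$. So for some $s\in\mathbb G_q$,
$$1\le\frac{e}{1-q}\,p_n\exp\Big\{\frac{\Lambda_d(s)+Q_s^d(x)}2-\frac{q^2h^2}{2s}\Big\}.$$
Raise this to the power $1+qs$, sum over $s$, and integrate over $A$ using
$$e^{(1+qs)Q_s^d/2}\,d\mu=e^{\Lambda_d(s)/2}\prod_{j\le d}(1-q\lambda_j)^{-1/2}\,d\nu_{s,d}.$$
The product is bounded, and $s\Lambda_d(s)\le\operatorname{tr}\Sigma$. Finally $p_n\le n^{-q}$ eventually, so (2.1) gives $p_n^{1+qs}\le16n^{-1}L^3e^{M-q^2sL}$. ∎

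## 4 β-mixing processes with isolated observations

We return to a Banach space and to a general $b$. Let $x\mapsto x_1$ be a continuous linear functional which is standard normal under $\mu$. In the Hilbert case it is the first coordinate. The next construction repeats most of the values in a remote slab many times. This keeps the marginal law but reduces the number of distinct points in the slab.

**Proposition 4.1.** *Fix $0<\theta<1$ and put $S_n=\{x:\sqrt{2\theta L}\le x_1\le2\sqrt L\}$. For $n$ in an infinite set, let $1\le\ell_n\le n$ be integers and $A_n$ Borel sets. Let $U_n(x)$ be the sections of a Borel subset of $\mathcal X^2$, with $x\in U_n(x)\subset S_n$ for $x\in A_n$. Assume that*
$$n\mu(A_n)\to\infty,\qquad\frac n{\ell_n}\sup_{x\in A_n}\mu(U_n(x))\to0,\qquad n^\theta b(\ell_n-1)\to\infty. \tag{4.1}$$
*Then there are a subsequence with disjoint slabs $S_n$ and a process in $\mathcal P_0(\mu,b)$ with the following property. Almost surely, for infinitely many $n$ in the subsequence, there is $t\in[n/L,n]$ such that*
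$$X_{t+1}\in A_n\quad\text{and}\quad X_1,\dots,X_t\notin U_n(X_{t+1}). \tag{4.2}$$

*Proof.* Since $\mu$ has no atoms, we may shrink $A_n$ so that also $n\mu(A_n)\le\sqrt L$. We have $\mu(S_n)\le n^{-\theta}$ and $\mu(S_n)=n^{-\theta+o(1)}$. Choose $n_1<n_2<\dots$ so that the slabs are disjoint, the intervals $[n_i/\log n_i,n_i]$ are disjoint, and the sets $B_i=S_{n_i}\setminus A_{n_i}$ satisfy
$$0<a_i:=\mu(B_i)\le2^{-i-2}\,b(l_i-1),\qquad l_i:=\ell_{n_i}.$$
Let $B_0$ be the complement of $\bigcup_{i\geq1}B_i$. Put $c_i=a_i/(1-\sum_{j<i}a_j)\le2a_i$, and define $\pi_i$ by $(1-\pi_i)^{l_i}=1-c_i$. Then $l_i\pi_i\le4a_i$.

Take independent variables $J_{i,k}\sim\text{Bernoulli}(\pi_i)$, $V_{i,k}\sim\mu(\cdot\mid B_i)$ and $V_k\sim\mu(\cdot\mid B_0)$, for $i\ge1$ and $k\in\mathbb Z$. Say that level $i$ *covers* time $k$ if $J_{i,j}=1$ for some $j\in(k-l_i,k]$. If no level covers $k$, put $X_k=V_k$. Otherwise put $X_k=V_{i,j}$ for the least covering level $i$ and the latest such $j$. The least covering level equals $i$ with probability $c_i\prod_{j<i}(1-c_j)=a_i$. So $X$ is stationary with marginal $\mu$.

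Replace all variables with time index at most $0$ by independent copies. This yields a copy of $X$ which is independent of $(X_k)_{k\le0}$. It agrees with $X$ from time $m$ on, unless an old or a new $J_{i,j}$ with $m-l_i<j\le0$ equals one. Hence
$$\beta(m)\le2\sum_{i:\,l_i>m}c_i\le b(m).$$

Now let $n=n_i$, and let $\tau$ be the first $k\ge1$ with $X_k\in A_n$. Since $A_n\subset B_0$, this is the first uncovered $k\geq 1$ with $V_k\in A_n$. Thus $X_\tau$ is independent of the collection of all doubly indexed variables. We have $\mathbb P(\tau\le n/L+1)\le(n/L+1)\mu(A_n)\to0$. The uncovered times have density at least $3/4$ by the ergodic theorem, so $\mathbb P(\tau>n)\le o(1)+e^{-n\mu(A_n)/2}\to0$.

If $X_k\in U_n(X_\tau)$ for some $1\le k<\tau\le n$, then $X_k\in B_i$. So $J_{i,j}=1$ and $V_{i,j}\in U_n(X_\tau)$ for some $-n<j\le n$. This has probability at most
$$2n\pi_i\,a_i^{-1}\sup_x\mu(U_n(x))\le\frac{8n}{\ell_n}\sup_x\mu(U_n(x))\to0 .$$
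So (4.2) holds with $t=\tau-1\in[n/L,n]$ with probability tending to one. It therefore holds infinitely often almost surely. ∎

We next hide one bit at each such first visit, as in Ryabko's counterexample.

**Corollary 4.2.** *Suppose in addition that each $A_n$ is a countable union of Borel sets $C_{n,v}$ whose open $h_n$-neighborhoods $U_{n,v}$ are disjoint, and that $U_n(x)=U_{n,v}$ for $x\in C_{n,v}$. Then for the above process and every rule $T$ there is $\psi\in\mathrm{Lip}$ such that almost surely, for infinitely many $n$, $\Delta_t(T,\psi)\ge h_n$ for some $t\in[n/L,n]$.*

*Proof.* Take i.i.d. fair signs $\zeta_{n,v}$, independent of $X$. Summing along the subsequence, put
$$\psi(x)=\sum_{n,v}\zeta_{n,v}\big(h_n-\operatorname{dist}(x,C_{n,v})\big)_+ .$$
The summands are 1-Lipschitz and vanish outside the disjoint open sets $U_{n,v}$. A segment joining two of these sets contains a point outside all of them. Hence $\psi\in\mathrm{Lip}$.

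Condition on $X$. Let $t_1<t_2<\dots$ be times as in (4.2), and let $\mathcal H_i$ be generated by the signs of the sets visited by $X_1,\dots,X_{t_i}$. The forecast at time $t_i$ is $\mathcal H_i$-measurable, whereas $\psi(X_{t_i+1})=\pm h_n$ with a sign independent of $\mathcal H_i$. So the event $\{\Delta_{t_i}\ge h_n\}$ lies in $\mathcal H_{i+1}$ and has conditional probability at least $1/2$ given $\mathcal H_i$. Almost surely infinitely many of these events occur. Fubini's theorem provides a deterministic choice of the signs. ∎

Under (2.2) we choose $\ell_n$ as follows. Fix $0<\vartheta<\theta$. There are arbitrarily large $x$ with $\log m(x^\vartheta)\ge\vartheta\log m(x)$. Otherwise $\log m(x)/\log x$ would increase strictly along a sequence $x_0^{\vartheta^{-i}}$, although it is nonnegative and tends to zero. For such $x$ put $n=\lfloor x\rfloor$ and $\ell_n=m(x^\vartheta)$. By the minimality in the definition of $m(\cdot)$, we obtain along an infinite set of $n$
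$$\vartheta M\le\log\ell_n\le M,\qquad n^\theta b(\ell_n-1)\to\infty. \tag{4.3}$$
We also need a consequence of Mills' ratio: for all large $y$ and $0\le u\le1$,
$$\mu\{x_1>y-u\}\le2e^{uy}\mu\{y\le x_1\le y+1\}. \tag{4.4}$$

## 5 Dynamic forecasts in the nonparametric functional regression model

We first decide when strong consistency is possible.

**Theorem 5.1.** *Let $\mu\ne\delta_0$ be a centered Gaussian measure on a separable Banach space.*

*(i) If (2.2) holds, then $\sup_{\psi\in\mathrm{Lip}}\Delta_n(\hat T,\psi)\to0$ almost surely for every process in $\mathcal P(\mu,b)$. More precisely, the supremum is eventually at most $3h_n$ for every bounded sequence $(h_n)$ which eventually satisfies*
$$h_n\sqrt L/\sigma\ge2\varphi(h_n/\sqrt2)+M+5\log L. \tag{5.1}$$

*(ii) If (2.2) fails, there are $h>0$ and a process in $\mathcal P_0(\mu,b)$ such that for every rule $T$ some $\psi\in\mathrm{Lip}$ satisfies $\limsup_n\Delta_n(T,\psi)\ge h$ almost surely.*

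*Proof.* (i) Proposition 3.3, (2.1) and (5.1) give $\mathbb P(F_{X_{n+1}}(2h_n)\le p_n)\le16/(nL^2)$. Now use the Borel–Cantelli lemma, (3.1) and $1/L=o(h_n)$. Every positive constant sequence eventually satisfies (5.1), which gives consistency.

(ii) There is $K>0$ with $b(\ell)\ge\exp(-K\log^2\ell)$ for infinitely many $\ell$. For these put $n=\lceil\exp(4K\log^2\ell)\rceil$ and $\ell_n=\ell$. The third condition in (4.1) holds with $\theta=1/2$, and $\log\ell_n\sim\sqrt{L/(4K)}$.

Choose $y\sim\sqrt{2L}$ so that $A_n=\{y\le x_1\le y+1\}$ has mass $L/n$. Let $\gamma$ be the norm of the functional $x_1$. By (4.4), for $\gamma h\le1$ the $h$-neighborhood of $A_n$ has mass at most $2e^{\gamma hy}L/n$. This is $o(\ell_n/n)$ if $\gamma h<(8K)^{-1/2}$. Apply Corollary 4.2 with the single cell $A_n$. ∎

The second theorem shows that the kernel rule is asymptotically minimax, including the constant, for all covariance operators simultaneously.

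**Theorem 5.2.** *Assume the Hilbert case and (2.2).*

*(i) For every process in $\mathcal P(\mu,b)$,*
$$\limsup_{n\to\infty}\ \rho_n^{-1}\sup_{\psi\in\mathrm{Lip}}\Delta_n(\hat T,\psi)\le1\quad a.s.$$

*(ii) For every $\delta>0$ there is a process in $\mathcal P_0(\mu,b)$ such that every rule $T$ satisfies*
$$\limsup_{n\to\infty}\ \rho_n^{-1}\sup_{\psi\in\mathrm{Lip}}\Delta_n(T,\psi)\ge1-\delta\quad a.s.$$

*Proof.* (i) Fix $0<q<1$ and put $h=\rho_n/q^3$. Proposition 3.4(a) with $\tau=q^3$ gives $\Lambda(s)+M\le q^3(sL+h^2/2s)$. Apply Proposition 3.5 with $d=\infty$ and $A=\mathcal X$. The exponent there is at most $-(q^2-q^3)(sL+h^2/2s)$. By Proposition 3.4(d),
$$\mathbb P(F_{X_{n+1}}(h)\le p_n)=O(n^{-1}L^{-4}).$$
The Borel–Cantelli lemma and (3.1) bound the upper limit by $q^{-3}$, because $1/L=o(\rho_n)$. Let $q\uparrow1$.

(ii) Fix $0<\vartheta<\theta<1$ with $\vartheta^2\ge1-\delta$, and take $\ell_n$ from (4.3). The maximizer $s_n$ for $\rho_n$ satisfies the first order condition
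$$2s_nL=M+\sum_j\Big\{\log\Big(1+\frac{\lambda_j}{s_n}\Big)-\frac{\lambda_j}{\lambda_j+s_n}\Big\}.$$
All terms are nonnegative and the first one in the sum diverges, so $s_nL\to\infty$. Put $s=\vartheta^2s_n$ and $h=\vartheta^2\rho_n$. Then
$$\Lambda(s)+\log\ell_n\ge\vartheta(\Lambda(s_n)+M)=\vartheta\Big(s_nL+\frac{\rho_n^2}{2s_n}\Big)=\frac1\vartheta\Big(sL+\frac{h^2}{2s}\Big).$$
Consequently
$$\Gamma_n:=\Lambda(s)+\log\ell_n-sL-\frac{h^2}{2s}\ge c\rho_n\sqrt L. \tag{5.2}$$

Let $p=\ell_n/(nL)$ and $u=2\log(1/p)+h^2/s-\Lambda(s)$. Since $1/s=o(L)$, we have $u\sim2L$. Write $Q=Q_s^\infty=x_1^2/(1+s)+Q'$ and define
$$A_n=\{x:\ x_1>0,\ \ Q'(x)\le2\operatorname{tr}\Sigma/s,\ \ u\le Q(x)\le u+1\}.$$
Let $U_n(x)$ be the closed ball of radius $h$ around $x$. Uniformly on $A_n$ we have $x_1\sim\sqrt{2L}$, so these balls lie in $S_n$. By (3.2) and Markov's inequality, for $x\in A_n$,
$$\mu(U_n(x))\le e^{h^2/2s-(\Lambda(s)+Q(x))/2}\le p .$$
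This is the second condition in (4.1).

For the first condition, fix $(x_j)_{j\ge2}$ with $Q'\le2\operatorname{tr}\Sigma/s$. The admissible $x_1$ fill an interval of length at least $c/\sqrt L$. On it the normal density is at least $c\,e^{-(1+s)u/2+Q'/2}$. The measure $e^{Q'/2}d\mu$ has total mass $e^{\Lambda(s)/2}(1+1/s)^{-1/2}\ge e^{\Lambda(s)/2}/\sqrt L$. After normalization it gives $Q'$ the mean $\sum_{j\ge2}\lambda_j/s$. So at least half of its mass lies on $\{Q'\le2\operatorname{tr}\Sigma/s\}$. Since $su/2\le sL+1$ eventually, we get
$$n\mu(A_n)\ge cnL^{-1}e^{\Lambda(s)/2-(1+s)u/2}\ge cL^{-2}e^{\Gamma_n}.$$
This diverges by (5.2) and Proposition 3.4(b).

Proposition 4.1 now yields a process and infinitely many times $t\in[n/L,n]$ at which $X_{t+1}$ is farther than $h$ from $X_1,\dots,X_t$. The two functions $\pm(h-\|\cdot-X_{t+1}\|)_+$ produce the same data. Hence $\sup_\psi\Delta_t(T,\psi)\ge\vartheta^2\rho_n$, and Proposition 3.4(c) completes the proof. ∎

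If $b(1)=0$, then $M=0$ and the covariates are i.i.d. The proof then also gives a strong law for every infinite-dimensional Gaussian sample in a Hilbert space:
$$\limsup_{n\to\infty}\ \rho_n^{-1}\min_{1\le k\le n}\|X_{n+1}-X_k\|=1\quad a.s.$$

In Theorem 5.2 the worst $\psi$ may depend on the sample. For a fixed $\psi$, the coordinates with small variance can be averaged out. We do this with the projection semi-metrics of Ferraty and Vieu (2006), choosing the dimension according to the query point.

Let $d_n(x)$ be the largest $d\in\{0,\dots,n\}$ with $F_x^d(8r_n)\ge p_n$. It exists once $p_n\le1$. Let $\tilde T_n$ be the mean of the $Y_k$, $1\le k\le n$, with $\|\Pi_d(X_k-X_{n+1})\|\le8r_n$, where $d=d_n(X_{n+1})$. An undefined mean is set to zero. Unlike $\hat T$, this rule uses $\Sigma$.

**Theorem 5.3.** *Assume the Hilbert case and (2.2).*

*(i) For every process in $\mathcal P(\mu,b)$ and every $\psi\in\mathrm{Lip}$, $\ \limsup_n\Delta_n(\tilde T,\psi)/r_n\le20$ almost surely.*

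*(ii) There is a process in $\mathcal P_0(\mu,b)$ such that for every rule $T$ some $\psi\in\mathrm{Lip}$ satisfies $\limsup_n\Delta_n(T,\psi)/r_n\ge1/100$ almost surely.*

*Proof.* Write $r=r_n$.

(i) Let $\psi_d(x)=\int\psi(\Pi_dx+(I-\Pi_d)y)\,\mu(dy)$. This is a 1-Lipschitz function of $\Pi_dx$. The residual $\eta_d(Z_0)=\varepsilon_0+\psi(X_0)-\psi_d(X_0)$ is centered given $\Pi_dX_0$. Moreover
$$|\psi-\psi_d|(X_0)\le\|(I-\Pi_d)X_0\|+\mathbb E\|X_0\|,$$
and the right side is independent of $\Pi_dX_0$. As $\|X_0\|$ has exponential moments, the Cauchy–Schwarz inequality shows that Corollary 3.2 applies to the $n+1$ projected balls with a common $\kappa$. So almost surely, for large $n$,
$$\Delta_n(\tilde T,\psi)\le8r+C/L+|\psi-\psi_{d_n(X_{n+1})}|(X_{n+1}).$$
Put $E_d=\{|\psi-\psi_{d-1}|>12r\}$. It suffices to prove that
$$\sum_{d=1}^{n+1}\mu(E_d\cap\{d_n=d-1\})=O(n^{-1}L^{-2}). \tag{5.3}$$

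Let $s_0=16r^2/L$. If $\lambda_d\le s_0$, Proposition A.3(iii) gives $\mu(E_d)\le2e^{-72r^2/\lambda_d}\le2n^{-4}$. These indices contribute $O(n^{-3})$.

The remaining indices satisfy $d\le\operatorname{tr}\Sigma/s_0\le L^2\le n$. For them, $d_n(x)=d-1$ implies $F_x^d(8r)<p_n$. We claim that for these $d$ and all $s>0$,
$$\Lambda_d(s)+M\le\frac{sL}8+\frac{5r^2}{s\wedge\lambda_d}. \tag{5.4}$$
Indeed, if $D(s)\ge L$ and $s\le1/2$, then (2.3) gives $r^2\ge sL$. By monotonicity, $D(s)<L$ for all $s>r^2/L$. Now let $s\ge s_0$ and $s'=s\wedge\lambda_d\ge s_0$. Then $\Lambda_d(s)\le D(s'/2)\le D(s'/8)<L$, so (2.3) gives $\Lambda_d(s)+M\le sL/8+4r^2/s'$. For $s<s_0$ we use that $s\Lambda_d(s)$ is nondecreasing:
$$s(\Lambda_d(s)+M)\le s_0^2L/8+4r^2\le5r^2 .$$
This proves (5.4).

Next take $q=1/2$ and $s>\lambda_d$. We claim that $\nu_{s,d}(E_d)\le e^5e^{-5r^2/\lambda_d}$. This is trivial if $\lambda_d>r^2$. Otherwise the bound $|\psi_d-\psi_{d-1}|(x)\le|x_d|+\sqrt{\lambda_d}$ gives
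$$E_d\subset\{|x_d|>7r\}\cup\{|\psi-\psi_d|>4r\}.$$
Under $\nu_{s,d}$, the coordinate $x_d$ has variance at most $4\lambda_d$, and the later coordinates keep their original law. The two sets therefore have measure at most $2e^{-49r^2/(8\lambda_d)}$ and $2e^{-8r^2/\lambda_d}$, which proves the claim.

Apply Proposition 3.5 with $q=1/2$, $h=8r$ and $A=E_d$. Here $q^2(sL+h^2/2s)=sL/4+8r^2/s$. By (5.4) and the last claim, every summand is at most $e^5\exp(-sL/8-3r^2/s)$. By Proposition 3.4(d), each of the at most $L^2$ indices contributes $O(n^{-1}L^{-4})$. This gives (5.3).

(ii) Take $\ell_n$ from (4.3) with $\vartheta=1/4$ and $\theta=1/2$. Let $s_n$ be the maximizer for $r_n$, and put $G=D(s_n)\wedge L$. Then
$$G+M=s_nL+\frac{r^2}{2s_n}\ge\max\Big\{r\sqrt{2L},\ \frac{r^2}{2s_n}\Big\}. \tag{5.5}$$
In particular $s_n\ge r^2/(4L)\ge L^{-2}$. Let $J$ consist of the first $\lfloor L/4\rfloor$ indices $j\ge2$ with $\lambda_j\ge s_n$, or of all of them if there are fewer. Put $d=|J|$. In either case
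$$H:=\sum_{j\in J}\log(e\lambda_j/s_n)\ge G/4-2\log L .$$

Let $h=r/100$, let $\mu_J$ be the law of $x_J=(x_j)_{j\in J}$, and take a maximal $4h$-separated set $V\subset\mathbb R^J$. Translate $V$ by a uniform random vector in the ball of radius $5h$. Any given point is then within $h$ of $V$ with probability at least $5^{-d}$. So we can fix a translate for which the closed balls of radius $h$ around $V$ have total $\mu_J$-mass at least $5^{-d}$. The open balls of radius $2h$ are disjoint. The Gaussian integral (3.2) in the coordinates $J$, with $s=s_n/(25e)$, bounds the mass of each of them by
$$e^{2h^2/s}\prod_{j\in J}(s/\lambda_j)^{1/2}=5^{-d}\exp(50eh^2/s_n-H/2).$$

Choose $y>0$ with $\mu\{y\le x_1\le y+1\}=5^dL/n$. Since $5^d\le n^{0.41}$, we have $\sqrt L+1\le y\le\sqrt{2L}$ eventually. Define
$$C_{n,v}=\{x:\ y\le x_1\le y+1,\ \|x_J-v\|\le h\},\qquad v\in V .$$
Their union $A_n$ has mass at least $L/n$. Their open $h$-neighborhoods $U_{n,v}$ are disjoint and lie in $S_n$. By (4.3), (4.4) and (5.5),
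$$\frac n{\ell_n}\mu(U_{n,v})\le2L^2\exp\Big(h\sqrt{2L}+\frac{50eh^2}{s_n}-\frac{G+M}8\Big)\le2L^2e^{-(G+M)/12},$$
because $1/100+e/100<1/8-1/12$. This tends to zero by (5.5) and Proposition 3.4(b). Corollary 4.2 and Proposition 3.4(c) finish the proof. ∎

We have not determined the exact constant in Theorem 5.3. We close by evaluating the rates in three examples.

*Polynomial decay.* If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, then $\Lambda(s)\asymp D(s)\asymp s^{-1/\alpha}$ as $s\to0$. Hence
$$r_n\asymp\rho_n\asymp(\log n)^{-\frac{\alpha-1}{2(\alpha+1)}}+\frac{\log m_n}{\sqrt{\log n}} .$$
So the kernel rule has the optimal order for fixed $\psi$ as well.

*Slow decay.* If $\lambda_j\asymp1/(j\log^2j)$ and the mixing is geometric, then $\rho_n\asymp(\log\log n)^{-1/2}$ but $r_n\asymp(\log\log n)^{-1}$. The two minimax problems thus differ in general.

*Brownian curves.* For Wiener measure on $L^2[0,1]$ we have $\lambda_1=4/\pi^2$ and $\Lambda(s)=\log\cosh(s^{-1/2})$. Let $b(m)=\exp(-(\log m)^a)$ for $m\ge1$. For $0<a\le2$ no rule is strongly consistent. Otherwise
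$$\rho_n\sim\frac{\sqrt2}{\pi}(\log n)^{1/a-1/2}\quad(2<a<3),\qquad\rho_n\sim\sqrt{\frac32}\,(\pi^2\log n)^{-1/6}\quad(a>3).$$
The last formula also holds for geometrically mixing and for independent curves. In these cases $(\log n)^{-1/6}$ is the minimax order in $C[0,1]$ too. The upper bound follows from (5.1) and $\varphi(h)\asymp h^{-2}$. The lower bound follows from Theorem 5.3(ii), since a 1-Lipschitz function for the $L^2$-norm is 1-Lipschitz for the uniform norm.

## A Appendix

**Proposition A.1** (Berbee's lemma; Rio 2017, Lemma 5.1). *Let $Z$ take values in a Polish space, let $\mathcal G$ be a σ-algebra, and let $U$ be uniform on $[0,1]$ and independent of $\mathcal G\vee\sigma(Z)$. Then there is a $\mathcal G\vee\sigma(Z,U)$-measurable $Z^*$ with the law of $Z$, independent of $\mathcal G$, such that $\mathbb P(Z^*\ne Z)=\beta(\mathcal G,\sigma(Z))$.*

**Proposition A.2** (Nakamura and Tsuji 2024, Theorem 1.5 with $p=1/2$, $q=-1$, $e^{2s}=2$). *Let $\xi$ be standard normal in $\mathbb R^N$ and put $Pg(x)=\mathbb E\,g((x+\xi)/\sqrt2)$. Every bounded measurable even function $g\ge0$ satisfies*
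$$\mathbb E\,[Pg(\xi)]^{-1}\le\big(\mathbb E\sqrt{g(\xi)}\big)^{-2}.$$

**Proposition A.3** (see Bogachev 1998 and Ledoux 2001). *Let $\mu$ be a centered Gaussian measure on a separable Banach space, with $\sigma$ as in Section 3. Let $\Phi$ be the standard normal distribution function.*

*(i) The measure $\mu$ is log-concave.*

*(ii) $\Phi^{-1}(\mu\{\operatorname{dist}(\cdot,A)\le h\})\ge\Phi^{-1}(\mu(A))+h/\sigma$ for Borel sets $A$ and $h>0$.*

*(iii) $\mu\{|f-\int f\,d\mu|>u\}\le2e^{-u^2/(2\sigma^2)}$ for $f\in\mathrm{Lip}$ and $u>0$.*

*In a Hilbert space, $\sigma^2$ is the largest eigenvalue of the covariance.*

## References

- Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.
- Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes*, 2nd ed. Springer.
- Ferraty, F., Mas, A. and Vieu, P. (2007). Nonparametric regression on functional data: inference and practical aspects. *Aust. N. Z. J. Stat.* 49, 267–286.
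- Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*. Springer.
- Goodman, V. and Kuelbs, J. (1991). Rates of clustering for some Gaussian self-similar processes. *Probab. Theory Related Fields* 88, 47–75.
- Györfi, L., Morvai, G. and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* 44, 886–892.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- Krebs, J. T. N. (2017). A large deviation inequality for β-mixing time series and its applications to the functional kernel regression model. arXiv preprint.
- Kulkarni, S. R., Posner, S. E. and Sandilya, S. (2002). Data-dependent $k_n$-NN and kernel estimators consistent for arbitrary processes. *IEEE Trans. Inform. Theory* 48, 2785–2788.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.
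- Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
- Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* 6, 1745–1778.
- Nakamura, S. and Tsuji, H. (2024). The functional volume product under heat flow. arXiv:2401.00427.
- Penrose, M. D. (1998). Extremes for the minimal spanning tree on normally distributed points. *Adv. Appl. Probab.* 30, 628–639.
- Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.
- Talagrand, M. (1993). New Gaussian estimates for enlarged balls. *Geom. Funct. Anal.* 3, 502–526.
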